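\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}
\let\epsilon=\varepsilon

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title{Individual rates for pathwise guessing\\ in categorical time series with summable variations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
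How slowly can one learn to guess the missing symbols of a fixed categorical time series? For stationary processes on a countable alphabet whose variations are summable and smaller than one, Chazottes, Gallo and Takahashi bounded the risk of a counting estimator by $\mathcal{O}(\sqrt{\log n/n})$. They also gave a lower bound of order $n^{-1/2}$, in which the process changes with the sample size $n$. We keep their assumption and their risk, and we fix the process.

We show that the risks of the counting estimator are square summable in $n$, whatever the margin. When the alphabet is infinite and the guess is based on at least one observed symbol, we then find all positive non-increasing sequences $(r_n)$ such that every sequence of estimators has risk at least $r_n$ on some fixed process. This can be forced for infinitely many $n$ if and only if $\liminf\sqrt n\,r_n=0$, on a set of density one if and only if $\sum r_n^2<\infty$, and for all large $n$ if and only if $\sum r_n^2\log n<\infty$. The last two criteria are instances of a single series test. The lower bounds are attained by finite-order Markov chains with arbitrarily weak dependence.
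\end{abstract}

\section{Introduction}

To guess in a categorical time series is to name the symbols at some sites after seeing the symbols at others. Prediction and interpolation are the two standard cases. When the law of the series is unknown, the guessing rule must be learned from a sample, and the basic question is how its performance improves as the sample grows. The question is most delicate for unbounded alphabets, where new contexts keep appearing however long the sample is.

Much of the literature estimates transition probabilities, at a cost that grows with the alphabet; see \cite{HOP,HJW} for Markov chains. Chazottes, Gallo and Takahashi \cite{CGT} avoid this cost by weighting each context by its probability and guessing its most frequent completion. Under a summability assumption on the variations, their risk is $\mathcal{O}(\sqrt{\log n/n})$ on any countable alphabet, and it is exponentially small when a certain margin is positive. Their minimax lower bound has order $n^{-1/2}$, but it uses a different pair of processes for each $n$. It therefore gives no information on one series observed for longer and longer. As they point out, the margin vanishes whenever the alphabet is infinite and the context is non-empty. In that case their results leave open the speed at which a fixed process is learned.

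Lower bounds for a fixed distribution are known as strong minimax bounds or individual lower rates \cite{AL,GKKW}. They are central to the theory of universal learning \cite{BHMHY}, and they are linked to superefficiency \cite{BLZ}. The results closest to ours concern agnostic binary classification from independent data. Hanneke and Xu \cite{HX}, for empirical risk minimization, and Hanneke and Moran \cite{HM}, for arbitrary learners, identify the classes whose rate is ``exactly $o(n^{-1/2})$''. This means that the excess risk is $o(n^{-1/2})$ for each distribution, while any given sequence of order $o(n^{-1/2})$ is exceeded infinitely often for some distribution. Such statements do not tell us how often a slow rate can occur. They also do not cover dependent data or the risk of \cite{CGT}.

This paper determines the individual lower rates of the guessing problem, under the assumption of \cite{CGT}. We first prove that the squared regrets of the counting estimator, summed over all contexts and all sample sizes, have finite expectation. Next, let the alphabet be infinite and the context non-empty, and suppose that a lower bound $r_n$ is allowed to fail on a proportion less than $\eta_n$ of the sample sizes near $n$. Under monotonicity conditions on the two sequences, we show that such a bound can be forced on every sequence of estimators exactly when
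\[
\sum_n r_n^2\log(1/\eta_n)<\infty .
\]
As a consequence, the rate $n^{-1/2}(\log n)^{-\beta}$ can be forced infinitely often exactly when $\beta>0$, on a set of density one exactly when $\beta>1/2$, and at all large sample sizes exactly when $\beta>1$. The upper bound rests on a fourth moment inequality for word counts. The lower bound applies Fano's method \cite{Yu} at every dyadic scale to the relabelings of one Markov chain. Its sharpness is shown by a perturbed counting estimator.

Section \ref{sec:problem} describes the guessing problem for a fixed process. The assumption and the results are stated in Section \ref{sec:results} and illustrated in Section \ref{sec:examples}. Section \ref{sec:proofs} contains the proofs, except for the moment inequality, which is in Appendix \ref{app}.

\section{The guessing problem for a fixed process}\label{sec:problem}

We recall the framework of \cite{CGT} and add a way of counting the sample sizes at which a given rate is beaten.

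\paragraph{Notation.}
The alphabet $\A$ is countable, and $(X_j)_{j\in\Z}$ is a stationary $\A$-valued process with law $\P$. We fix disjoint finite sets $D,G\subset\Z$, the \emph{data set} and the \emph{guess set}, with $G\neq\emptyset$. Put $S=D\cup G$ and $K=|S|$. After a translation, $\min S=1$, and we write $L=\max S$. An element $b$ of $\A^D$ is a \emph{context}, and a pair $w=(b,a)\in\A^D\times\A^G=\A^S$ is a \emph{word}. Let
\[
\mu(b,a)=\P(X_D=b,X_G=a),\qquad \mu(b)=\sum_a\mu(b,a),\qquad \mu^*(b)=\max_a\mu(b,a).
\]
The \emph{regret} of guessing $a$ in the context $b$ is $\Delta(b,a)=\mu^*(b)-\mu(b,a)$. For $k\ge0$, let $I_k=\{2^k,\dots,2^{k+1}-1\}$.

\paragraph{The risk.}
An estimator is a map $\psi_n:\A^n\times\A^D\to\A^G$, and we write $\psi_n(b)$ for $\psi_n(X_1^n,b)$. A \emph{scheme} is a sequence $\psi=(\psi_n)_{n\ge1}$ of estimators. The excess risk of \cite{CGT} compares $\psi_n$ with the best guess on an independent copy of the process. Integrating out that copy puts it in the form
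\begin{equation}\label{eq:risk}
R(\psi_n;\P)=\sup_{b\in\A^D}\E\big[\Delta(b,\psi_n(b))\big].
\end{equation}

\begin{defn}
A \emph{rate} is a non-increasing sequence $r=(r_n)_{n\ge1}$ of positive numbers. A \emph{tolerance} is a non-increasing sequence $\eta=(\eta_n)_{n\geq1}$ in $(0,1/2]$ such that $n\eta_n$ is non-decreasing. For a scheme $\psi$ and a rate $r$, let
\[
F_N(\psi,r;\P)=\frac1N\,\#\big\{N\le n<2N:\ R(\psi_n;\P)<r_n\big\}.
\]
\end{defn}

We will study the inequality $F_N<\eta_N$. For $\eta_N=1/2$, it says that the risk is at least $r_n$ for a majority of the $n$ in $[N,2N)$. For $\eta_N=1/(2N)$, it says that this holds for all of them.

The following heuristic suggests what to expect. Suppose that a context of probability $q$ is followed by a coin with small bias $\epsilon$. A wrong guess costs about $q\epsilon$, and wrong guesses remain likely until $n$ is about $1/(q\epsilon^2)$. The squared costs thus add up to about $q$, whatever $\epsilon$ is. The bias decides when the errors are made, but not their total. Since the probabilities of the contexts sum to one, a process has a finite budget to spread over all sample sizes.

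\paragraph{The estimator.}
The estimator of \cite{CGT} can be written as follows.

\begin{defn}
For $n\ge L$, put $m=n-L+1$ and
\[
\hat\mu_n(w)=\frac1m\sum_{t=0}^{m-1}\1\{X_{S+t}=w\}.
\]
A \emph{counting estimator} is any estimator with $\hat f_n(b)\in\argmax_a\hat\mu_n(b,a)$ for all $b$.
\end{defn}

We call $\psi_n$ \emph{symmetric} if $\psi_n(\chi x_1^n,\chi b)=\chi\psi_n(x_1^n,b)$ for every permutation $\chi$ of $\A$, acting letter by letter. Such an estimator ignores the names of the categories. The counting estimator is symmetric if ties go to the word that occurs first in the sample, and if it returns $X_G$ for unseen contexts.

\section{Assumption and results}\label{sec:results}

Let $p(a|x)$ be a regular version of the conditional probability that $X_0=a$ given the past $x=(x_i)_{i<0}$. For $j\ge0$, its variation of order $j$ is
\[
\Var_j(p)=\sup\Big\{\frac12\sum_{a\in\A}|p(a|x)-p(a|y)|:\ x_i=y_i\text{ for }-j\le i<0\Big\}.
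\]
We work under the assumption of \cite{CGT}.

\begin{assumption}\label{ass}
The process is stationary and $\Gamma(\P):=\prod_{j\ge0}(1-\Var_j(p))>0$.
\end{assumption}

Let $\cP$ be the set of laws that satisfy Assumption \ref{ass}. The first result makes the budget of Section \ref{sec:problem} precise. It requires no margin condition and holds for any way of breaking ties.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that, for every $\P\in\cP$,
\begin{equation}\label{eq:budget}
\sum_{n\ge L}R(\hat f_n;\P)^2\ \le\ \E\bigg[\sum_{n\ge L}\ \sum_{b\in\A^D}\Delta\big(b,\hat f_n(b)\big)^2\bigg]\ \le\ \frac{CL}{\Gamma(\P)}.
\end{equation}
Moreover, $\sqrt n\,R(\hat f_n;\P)\to0$.
\end{thm}

In particular, the total squared regret is finite along almost every trajectory. We do not claim that the factor $L/\Gamma(\P)$ is optimal. The next theorem shows that square summability cannot be improved.

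\begin{thm}\label{thm:lower}
Suppose that $\A$ is infinite and $D\ne\emptyset$, and let $0<\gamma<1$. Let $\mathcal M_\gamma\subset\cP$ be the set of stationary Markov chains of order less than $L$ with $\Gamma(\P)\ge\gamma$ and $\sup_{a,x}p(a|x)\le1/2$.
\begin{enumerate}
\item[(a)] Let $r$ be a rate and $\eta$ a tolerance such that
\begin{equation}\label{eq:test}
\sum_{n\ge1}r_n^2\log(1/\eta_n)<\infty.
\end{equation}
For every scheme $\psi$ there is $\P\in\mathcal M_\gamma$ such that $F_N(\psi,r;\P)<\eta_N$ for all large $N$.
\item[(b)] Let $r$ be a rate with $\sum r_n^2<\infty$. There are $\P\in\mathcal M_\gamma$ and $n_0$ such that $R(\psi_n;\P)\ge r_n$ for all $n\ge n_0$ and all symmetric estimators $\psi_n$.
\end{enumerate}
\end{thm}

In view of (b), one might expect that the logarithm in \eqref{eq:test} can be removed. It cannot.

\begin{thm}\label{thm:converse}
There is a scheme $\tilde f$, depending only on $\A$, $D$ and $G$, with the following property. For every $\P\in\cP$, and for every rate $r$ and tolerance $\eta$ such that the series in \eqref{eq:test} diverges,
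\[
F_N(\tilde f,r;\P)\ge\eta_N\quad\text{for infinitely many }N.
\]
\end{thm}

The scheme $\tilde f$ resolves near-ties differently at different sample sizes, and it does not know at which sizes it succeeds. We use it only to show that \eqref{eq:test} is necessary. Together, the three theorems give the following classification.

\begin{coro}\label{coro}
Suppose that $\A$ is infinite and $D\neq\emptyset$, and let $r$ be a rate. For a property of sets of integers, consider the statement: for every scheme $\psi$ there is $\P\in\cP$ such that $\{n:R(\psi_n;\P)\ge r_n\}$ has this property. The statement holds for the property of
\begin{enumerate}
\item[(i)] being infinite, if and only if $\liminf_n\sqrt n\,r_n=0$;
\item[(ii)] having density one, if and only if $\sum_nr_n^2<\infty$;
\item[(iii)] containing all large integers, if and only if $\sum_nr_n^2\log n<\infty$.
\end{enumerate}
\end{coro}

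Part (i) is the analogue for guessing of the rate ``exactly $o(n^{-1/2})$'' of \cite{HX,HM}. Part (ii) shows how far the bound $\sqrt{\log n/n}$ of \cite{CGT} is from the behavior of a fixed process at most sample sizes. No process in $\cP$ keeps the counting estimator above $1/\sqrt{n\log n}$ on a set of density one. On the other hand, for $\beta>1/2$, every scheme is kept above $n^{-1/2}(\log n)^{-\beta}$ on such a set by some process.

\section{Examples}\label{sec:examples}

Theorems \ref{thm:upper} and \ref{thm:converse} apply to every model that satisfies Assumption \ref{ass}; many are listed in \cite[Section 4]{CGT}. The first two examples below show that the hypotheses of Theorem \ref{thm:lower} are needed. The third exhibits intermediate learning curves.

\paragraph{Finitely many contexts.}
If $\A$ is finite or $D=\emptyset$, the supremum in \eqref{eq:risk} is over a finite set. Lemma \ref{lem:errors} then gives $R(\hat f_n;\P)=\mathcal O(n^{-2})$ for each $\P\in\cP$. When the margin is positive, the decay is exponential \cite{CGT}.

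\paragraph{Independent random variables.}
We have $\Gamma(\P)=1$ exactly when the symbols are independent. The best guess is then the same in every context. The counting estimator built with an empty data set therefore has risk $\mathcal O(n^{-2})$, whatever $D$ is. So Theorem \ref{thm:lower} fails for $\gamma=1$. In particular, product measures, which give the minimax bound of \cite{CGT}, cannot give our lower bounds.

\paragraph{Markov chains with a prescribed learning curve.}
For next-symbol prediction, first-order chains already realize a continuum of rates.

\begin{prop}\label{prop:curve}
Let $\A$ be infinite, $D=\{1\}$, $G=\{2\}$ and $0<\gamma<1$. Let $r$ be a square summable rate such that $nr_n$ is non-decreasing and unbounded. There are a first-order Markov chain $\P\in\mathcal M_\gamma$ and a constant $C'$ such that the symmetric counting estimator satisfies
\[
r_n\le R(\hat f_n;\P)\le C'r_n\quad\text{for all large }n.
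\]
\end{prop}

For instance, each power $n^{-\beta}$ with $1/2<\beta<1$ is the exact order of the risk for some chain.

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes absolute constants, at least $1$, which may change from line to line. Given $\P\in\cP$, put
\[
\tau=L/\Gamma(\P),\qquad Z_n(w)=\hat\mu_n(w)-\mu(w),\qquad Z_n^*(b)=\sup_a|Z_n(b,a)|.
\]
Recall that $m=n-L+1$. By Theorem \ref{thm:moments}, every word $w$ satisfies
\begin{equation}\label{eq:moments}
\E Z_n(w)^2\le\frac{4\tau\mu(w)}m,\qquad
\E Z_n(w)^4\le320\,\frac{\tau^2}{m^2}\,\mu(w)\Big(\mu(w)+\frac\tau m\Big).
\end{equation}
For each context $b$, fix $a_b$ with $\mu(b,a_b)=\mu^*(b)$. We say that a guess $a$, or the word $(b,a)$, is a \emph{rival} if $0<\Delta(b,a)\le\mu^*(b)/2$, and that it is \emph{remote} if $\Delta(b,a)>\mu^*(b)/2$. A rival satisfies $\mu(b,a)\ge\mu^*(b)/2$. Hence each context has finitely many rivals, and
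\begin{equation}\label{eq:rivalmass}
\sum_{(b,a)\text{ rival}}\mu^*(b)\le2.
\end{equation}

For a tolerance $\eta$, put $h_k=\log_2(1/\eta_{2^k})$, so that
\begin{equation}\label{eq:h}
1\le h_k\le h_{k+1}\le h_k+1.
\end{equation}
The sum of $r_n^2\log_2(1/\eta_n)$ over $I_k$ lies between $2^kr_{2^{k+1}}^2h_k$ and $2^kr_{2^k}^2h_{k+1}$. Since $h_{k+1}\le2h_k$, we obtain
\begin{equation}\label{eq:dyadic}
\eqref{eq:test}\iff\sum_k2^kr_{2^k}^2h_k<\infty\iff\sum_k2^kr_{2^{k+1}}^2h_k<\infty.
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

We bound the expected number of sample sizes at which each mistake is made. For sample means of independent variables, estimates of this kind go back to Hsu and Robbins \cite{HR} and Heyde \cite{Heyde}.

\begin{lem}\label{lem:errors}
Let $\P\in\cP$, $n\ge L$ and $\mu(b)>0$. Then
\begin{align*}
\P\big(\hat f_n(b)=a\big)&\le\Big(\frac{C\tau\mu^*(b)}{m\,\Delta(b,a)^2}\Big)^2\quad\text{for every rival }a,\\
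\P\big(\hat f_n(b)\text{ is remote}\big)&\le\Big(\frac{C\tau\mu(b)}{m\,\mu^*(b)^2}\Big)^2.
\end{align*}
\end{lem}

\begin{proof}
If $\tau/m>\mu^*(b)$, both bounds exceed $1$. Otherwise \eqref{eq:moments} gives, for all $a$,
\begin{equation}\label{eq:fourth}
\E Z_n(b,a)^4\le640\,(\tau/m)^2\mu^*(b)\mu(b,a).
\end{equation}
The event $\hat f_n(b)=a$ implies $Z_n(b,a)-Z_n(b,a_b)\ge\Delta(b,a)$. The first bound follows by Markov's inequality. A remote guess forces $Z_n^*(b)\ge\mu^*(b)/4$. Summing \eqref{eq:fourth} over $a$, we see that this has probability at most $C(\tau/m)^2\mu(b)/\mu^*(b)^3$. The second bound follows because $\mu(b)\ge\mu^*(b)$.
\end{proof}

Contexts with $\mu(b)=0$ have no regret. For $x>0$,
\[
\sum_{m\ge1}\min\{1,x^2/m^2\}\le\int_0^\infty\min\{1,x^2/t^2\}\,\mathrm{d}t=2x.
\]
By Lemma \ref{lem:errors}, a rival $(b,a)$ is therefore chosen at no more than $C\tau\mu^*(b)/\Delta(b,a)^2$ sample sizes on average. It contributes at most $C\tau\mu^*(b)$ to the expectation in \eqref{eq:budget}. Since all regrets in the context $b$ are at most $\mu^*(b)$, its remote guesses together contribute at most $C\tau\mu(b)$. Summing and using \eqref{eq:rivalmass} proves the second inequality in \eqref{eq:budget}. The first follows from Jensen's inequality.

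For the last assertion, $\Delta(b,\hat f_n(b))\le2Z_n^*(b)$ and \eqref{eq:moments} give
\[
\sqrt m\,\E\big[\Delta(b,\hat f_n(b))\big]\le4\sqrt{\tau\mu(b)}.
\]
Given $\epsilon>0$, only finitely many contexts have $\mu(b)>\epsilon$. Each of them has expected regret $\mathcal O(n^{-2})$ by Lemma \ref{lem:errors}. Thus $\limsup\sqrt n\,R(\hat f_n;\P)\le4\sqrt{\tau\epsilon}$, and we let $\epsilon\to0$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}

For part (b), take $\eta\equiv1/2$, so that \eqref{eq:test} holds in both parts. We may assume that $nr_n\to\infty$. Indeed, replacing $r_n$ by $\max\{r_n,n^{-2/3}\}$ strengthens the conclusions, and it preserves \eqref{eq:test} because $\eta_n\ge\eta_1/n$.

\paragraph{The chains.}
Choose $d\in D$ and $g\in G$, and let $\ell=g-d$, so that $0<|\ell|<L$. Put $M_k=30\lceil h_k\rceil$ and $\alpha=10^{-3}$. Define $\pi_k,\epsilon_k>0$ by
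\begin{equation}\label{eq:parameters}
\pi_k\epsilon_k=4\cdot10^Kr_{2^k},\qquad\pi_k\epsilon_k^2=\alpha2^{-k}.
\end{equation}
Then $\epsilon_k\to0$. Also $\pi_k$ is a fixed multiple of $2^kr_{2^k}^2$, so $\sum M_k\pi_k<\infty$ by \eqref{eq:dyadic}. Choose $k_0$ so large that, with $\bar\epsilon=\sup_{k\ge k_0}\epsilon_k$,
\[
2\sum_{k\ge k_0}M_k\pi_k\le\frac1{10},\qquad\bar\epsilon\le\frac14,\qquad(1-\bar\epsilon)^{|\ell|}\ge\gamma.
\]
Identify $\A$ with the set consisting of $-1$, $0$, $1$ and the triples $(k,i,v)$, where $k\ge k_0$, $1\le i\le M_k$ and $v=\pm1$. We call $k$ the \emph{level} of the triple. Define a probability $\pi$ on $\A$ by $\pi(\pm1)=2/5$ and $\pi(k,i,v)=\pi_k$, with the remaining mass at $0$. Thus $1/10\le\pi(0)<1/5$.

Let $s(\pm1)=\pm1$, and let $s=0$ elsewhere. For an array of signs $\theta=(\theta_{k,i})$, let $u_\theta(k,i,v)=v\,\theta_{k,i}\,\epsilon_k$, and let $u_\theta=0$ on $\{-1,0,1\}$. Set
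\[
Q_\theta(x,y)=\pi(y)\big(1+u_\theta(x)s(y)\big).
\]
The functions $s$, $u_\theta$ and $su_\theta$ have mean zero under $\pi$. Hence $Q_\theta$ is stochastic, $\pi$ is invariant, and $Q_\theta^2(x,y)=\pi(y)$.

Let $\P_\theta$ be the law under which the sequences $(X_{j+t\ell})_{t\in\Z}$, $0\le j<|\ell|$, are independent stationary Markov chains with matrix $Q_\theta$. This law is stationary. Because $Q_\theta^2(x,\cdot)=\pi$, we have for every finite $\Lambda\subset\Z$
\begin{equation}\label{eq:marginals}
\P_\theta(X_\Lambda=x_\Lambda)=\prod_{t\in\Lambda}\pi(x_t)\prod_{t:\ t,\,t+\ell\in\Lambda}\big(1+u_\theta(x_t)s(x_{t+\ell})\big).
\end{equation}
Its kernel is
\[
p(a|x)=\begin{cases}\pi(a)\big(1+u_\theta(x_{-\ell})s(a)\big)&\text{if }\ell>0,\\[2pt] \pi(a)\big(1+u_\theta(a)s(x_\ell)\big)&\text{if }\ell<0.\end{cases}
\]
In both cases $p\le1/2$, $\Var_j(p)\le\bar\epsilon$ for $j<|\ell|$, and $\Var_j(p)=0$ for $j\ge|\ell|$. So $\P_\theta\in\mathcal M_\gamma$.

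\paragraph{A small risk reveals the signs.}
Let $b=b^{k,i}$ be the context with the letter $(k,i,1)$ at $d$ and the letter $0$ at the other sites of $D$. Apply \eqref{eq:marginals} with $\Lambda=S$ and group the factors by $t$. A site $t\in G$ contributes $2/5$ if $a_t=\pm1$, and at most $1/4$ otherwise. With $\kappa=\pi(0)^{|D|-1}(2/5)^{|G|}\ge10^{-K}$, we get
\[
\mu(b,a)\le\kappa\,\pi_k\big(1+\theta_{k,i}\,\epsilon_k\,s(a_g)\big),
\]
with equality when $a\in\{-1,1\}^G$. Any guess with $a_g\ne\theta_{k,i}$ therefore has regret at least $\kappa\pi_k\epsilon_k\ge4r_{2^k}$. It follows that, for $n\in I_k$,
\begin{equation}\label{eq:reveal}
R(\psi_n;\P_\theta)<r_n\quad\Longrightarrow\quad\P_\theta\big(\psi_n(b^{k,i})_g\neq\theta_{k,i}\big)<\frac14\ \text{ for all }i\le M_k.
\end{equation}

\paragraph{Few sign vectors can be revealed.}
Fix $k\ge k_0$, the signs at all levels below $k$, a sample size $n\in I_k$ and an estimator $\psi_n$. Let $E_n\subset\{-1,1\}^{M_k}$ be the set of sign vectors at level $k$ for which \emph{some} choice of the signs at higher levels gives $R(\psi_n;\P_\theta)<r_n$. We claim that
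\begin{equation}\label{eq:few}
|E_n|\le2^{M_k}\e^{-M_k/10}.
\end{equation}

Let $\P'$ be defined as $\P_\theta$, but with $u_\theta$ replaced by $0$ at all levels $\ge k$. It depends only on the signs already fixed. By \eqref{eq:marginals}, the log-likelihood ratio of $X_1^n$ under $\P_\theta$ and $\P'$ is a sum of at most $n$ terms. By $\log(1+t)\le t$, the $\P_\theta$-expectation of each term is at most
\[
\sum_{x\text{ of level}\ge k}\pi(x)\sum_y\pi(y)\big(1+u_\theta(x)s(y)\big)u_\theta(x)s(y)\le\sum_{j\ge k}2M_j\pi_j\epsilon_j^2\le8\alpha2^{-k}M_k.
\]
The last step uses \eqref{eq:parameters} and $M_j\le(1+j-k)M_k$, which follows from \eqref{eq:h}. Writing $\P^{(n)}$ for the law of $X_1^n$, we obtain
\begin{equation}\label{eq:KL}
\KL\big(\P_\theta^{(n)}\,\big\|\,\P'^{(n)}\big)\le16\alpha M_k.
\end{equation}

Suppose that $E_n\ne\emptyset$, and choose for each of its elements an array $\theta$ as in the definition of $E_n$. Let $V$ be uniform on $E_n$, and given $V$, draw $X_1^n$ from the corresponding $\P_\theta$. The mutual information $I(V;X_1^n)$ is at most the average divergence from any fixed law, so it is at most $16\alpha M_k$ by \eqref{eq:KL}. By \eqref{eq:reveal}, each sign $V_i$ can be recovered from $X_1^n$ with error probability less than $1/4$. Fano's inequality then bounds its conditional entropy:
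\[
H(V_i\mid X_1^n)\le\tfrac14\log4+\tfrac34\log\tfrac43<0.57.
\]
Consequently
\[
\log|E_n|=H(V)\le I(V;X_1^n)+\sum_{i}H(V_i\mid X_1^n)\le0.586\,M_k<\big(\log2-\tfrac1{10}\big)M_k,
\]
which is \eqref{eq:few}.

\paragraph{Proof of (a).}
We choose the signs one level at a time. Once the levels below $k$ are fixed, the sets $E_n$, $n\in I_k$, are determined. By \eqref{eq:few} and averaging, some sign vector belongs to at most $2^k\e^{-M_k/10}$ of them, and we use it at level $k$. By the definition of $E_n$, whatever signs are chosen later, the final array $\theta$ satisfies
\[
F_{2^k}(\psi,r;\P_\theta)\le\e^{-3h_k}\le2^{-4h_k}\le\eta_{2^k}/8\qquad(k\ge k_0).
\]
For $N\in I_k$, this gives $F_N\le F_{2^k}+2F_{2^{k+1}}\le3\eta_{2^k}/8<\eta_N$, since $\eta_N\ge\eta_{2^k}/2$.

\paragraph{Proof of (b).}
The permutation $(k,i,v)\mapsto(k,i,v\theta_{k,i})$, which fixes $-1$, $0$ and $1$, maps the chain with all signs equal to $1$ onto $\P_\theta$. So if $\psi_n$ is symmetric, $R(\psi_n;\P_\theta)$ does not depend on $\theta$. The set $E_n$ is then either empty or the whole cube, and \eqref{eq:few} excludes the second case. Any $\P_\theta$ thus satisfies (b) with $n_0=2^{k_0}$. \qed

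\subsection{Proof of Theorem \ref{thm:converse}}

We add a bonus to each count before maximizing, as in the perturbed leader method \cite{KV}. The bonuses are deterministic, and they change with $n$. To attach them to the same words for almost all samples, we list the words whose frequency exceeds a variable threshold. This device is borrowed from the reproducible heavy-hitters algorithm of \cite{ILPS}.

\paragraph{The scheme.}
A \emph{seed} at scale $k$ is a pair $(\lambda,\omega)$ with
\[
\lambda\in T_k:=\{k^{-7}+ik^{-15}:1\le i\le k^8\},\qquad\omega\in\{0,\dots,k\}^{k^7}.
\]
Let $\nu_k$ be the law under which $\lambda,\omega_1,\omega_2,\dots$ are independent, $\lambda$ is uniform, and $\nu_k(\omega_i\ge j)=2^{-j}$ for $0\le j\le k$.

Call a set of seeds \emph{simple} if its section at each $\lambda$ is a product set, possibly empty. There are at most $2^{(k+1)k^{15}}$ simple sets. Draw $2^k$ independent seeds from $\nu_k$. By Hoeffding's inequality, the frequency of a given set is below its measure by more than $2^{-k/3}$ with probability at most $\exp(-2\cdot2^{k/3})$. By a union bound, for each large $k$ we can fix seeds $(\lambda^n,\omega^n)$, $n\in I_k$, such that
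\begin{equation}\label{eq:seeds}
2^{-k}\,\#\{n\in I_k:(\lambda^n,\omega^n)\in\mathcal S\}\ge\nu_k(\mathcal S)-2^{-k/3}\quad\text{for every simple set }\mathcal S.
\end{equation}

Fix an enumeration of $\A^S$. For $n\in I_k$, list the words with $\hat\mu_n(w)>\lambda^n$ in the order of this enumeration. There are fewer than $k^7$ of them. Give the $i$-th word of the list the weight $\omega(w)=\omega_i^n$, and give weight $0$ to all other words. Define
\[
\tilde f_n(b)\in\argmax_a\big\{\hat\mu_n(b,a)+\hat\sigma_n(b)\,\omega(b,a)\big\},\qquad\hat\sigma_n(b)=\Big(2^{-k}\max_a\hat\mu_n(b,a)\Big)^{1/2},
\]
with ties broken by the enumeration. At the finitely many remaining scales, $\tilde f_n$ is arbitrary.

\paragraph{Choice of the scales.}
Now fix $\P\in\cP$, and fix $r$ and $\eta$ for which \eqref{eq:test} fails. Put
\[
\rho_k=r_{2^{k+1}}/4,\qquad q_k=2^k\rho_k^2,\qquad\sigma_k(b)=\big(2^{-k}\mu^*(b)\big)^{1/2}.
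\]
For a rival $w=(b,a)$, define
\[
y_k(w)=\frac{\Delta(w)}{\sigma_k(b)},\qquad c_k(w)=\frac{\Delta(w)}{\rho_k}\,\frac{\1\{\Delta(w)>\rho_k\}}{(1+y_k(w))^3}.
\]
Let $c_k(b)$ be the sum of $c_k(w)$ over the rivals in the context $b$, and let $c_k=\sum_bc_k(b)$. We will see that $c_k$ controls how rare the successful seeds are. We have
\[
q_kc_k(w)\le\frac{2^k\Delta(w)^2}{(1+y_k(w))^3}\le\mu^*(b)\min\big\{y_k(w)^2,\,y_k(w)^{-1}\big\}.
\]
Since $y_{k+1}(w)=\sqrt2\,y_k(w)$, the minima sum over $k$ to at most $6$. By \eqref{eq:rivalmass},
\begin{equation}\label{eq:cost}
\sum_kq_kc_k\le12.
\end{equation}
On the other hand, $\sum q_kh_k=\infty$ by \eqref{eq:dyadic}. This series still diverges when restricted to the $k$ with $q_k\ge k^{-3}$, because $h_k\le h_0+k$. Comparing with \eqref{eq:cost}, we find an infinite set $\mathcal K$ of scales along which
\begin{equation}\label{eq:scales}
\rho_k\ge k^{-3/2}2^{-k/2}\qquad\text{and}\qquad c_k/h_k\to0.
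\end{equation}
From now on, $k\in\mathcal K$ is large and $n\in I_k$, so that $m\ge2^{k-1}$. All estimates are uniform in $n\in I_k$ and in the context.

\paragraph{Light contexts.}
Call $b$ \emph{light} if $\mu^*(b)\le4k^{-7}$, and \emph{heavy} otherwise. For a light context, summing the fourth moments in \eqref{eq:moments} over $a$ gives $\E Z_n^*(b)=\mathcal O(k^{-7/4}2^{-k/2})$. Hence
\[
\E\hat\sigma_n(b)\le2^{-k/2}\big(\mu^*(b)+\E Z_n^*(b)\big)^{1/2}=\mathcal O(k^{-7/2}2^{-k/2}).
\]
For every seed, $\Delta(b,\tilde f_n(b))\le2Z_n^*(b)+k\hat\sigma_n(b)$. By \eqref{eq:scales}, the expected regret in a light context is therefore at most $\rho_k$.

\paragraph{Good seeds.}
If $b$ is heavy, then $\tau/m\le\mu^*(b)$, and \eqref{eq:fourth} gives $\E Z_n(b,a)^4\le C\tau^2\sigma_k(b)^4$ for all $a$. So there is a constant $B$, depending only on $\tau$, such that
\begin{equation}\label{eq:tail}
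\P\big(Z_n(b,a)-Z_n(b,a_b)\ge t\,\sigma_k(b)/2\big)\le\frac{B}{(1+t)^4}\qquad(t\ge0).
\end{equation}

Call $\lambda\in T_k$ \emph{safe} if $|\mu(w)-\lambda|>k^{-16}$ for every word $w$. Only words with $\mu(w)>k^{-7}$ can violate this condition. There are fewer than $k^7$ of them, and each violates it for at most one $\lambda$. Thus a proportion at least $1-1/k$ of the thresholds is safe.

Given a seed $(\lambda,\omega)$, assign weights as above to the deterministic list $\mathcal W_\lambda=\{w:\mu(w)>\lambda\}$. Since $\lambda\le2k^{-7}$, this list contains the word $(b,a_b)$ and all the rivals of every heavy context $b$. Call the seed \emph{good} if $\lambda$ is safe and, for every heavy $b$,
\begin{equation}\label{eq:good}
\begin{aligned}
\omega(b,a_b)&\ge J(b):=\lfloor Bc_k(b)\rfloor,\\
\omega(b,a)&\le y_k(b,a)/4\quad\text{for every rival $a$ with }\Delta(b,a)>\rho_k.
\end{aligned}
\end{equation}
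For fixed $\lambda$, these conditions concern distinct coordinates of $\omega$. The good seeds thus form a simple set $\mathcal S_k$.

By \eqref{eq:scales}, $J(b)\le Bc_k\le k$, so the first condition has probability $2^{-J(b)}\ge\e^{-Bc_k(b)}$. For a rival $w$ with $\Delta(w)>\rho_k$ and $y=y_k(w)$, the second has probability at least
\[
1-2^{-\lfloor y/4\rfloor-1}\ge\exp\big(-2^{-\lfloor y/4\rfloor}\big)\ge\exp\big(-C(1+y)^{-3}\big)\ge\e^{-Cc_k(w)}.
\]
Multiplying these probabilities and using \eqref{eq:scales} again,
\begin{equation}\label{eq:goodmeasure}
\nu_k(\mathcal S_k)\ge(1-1/k)\,\e^{-(B+C)c_k}\ge(1-1/k)\,2^{-h_k/10}.
\end{equation}

\paragraph{Heavy contexts.}
Suppose that the seed of $n$ is good, and let $b$ be heavy. Let $\Omega_n$ be the event that $|Z_n(w)|\le k^{-16}$ for all words $w$. By \eqref{eq:moments} and \eqref{eq:scales},
\[
\P(\Omega_n^{\mathrm c})\le8\tau k^{32}2^{-k}\le\rho_k.
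\]
On $\Omega_n$, the list used by $\tilde f_n$ equals $\mathcal W_{\lambda^n}$, so the weights it uses satisfy \eqref{eq:good}. On this event we also have $\sigma_k(b)/2\le\hat\sigma_n(b)\le2\sigma_k(b)$. Furthermore, no remote guess is chosen on $\Omega_n$, since its regret exceeds $2k^{-7}$ while every bonus is at most $k2^{-k/2}$.

Suppose that $\Omega_n$ occurs and that $\tilde f_n(b)=a$ is a rival with $\Delta(b,a)>\rho_k$. Then
\begin{align*}
Z_n(b,a)-Z_n(b,a_b)&\ge\Delta(b,a)+\hat\sigma_n(b)\big(\omega(b,a_b)-\omega(b,a)\big)\\
&\ge\big(y_k(b,a)+J(b)\big)\,\sigma_k(b)/2.
\end{align*}
By \eqref{eq:tail}, these events contribute to the expected regret at most
\[
\sum_{a\text{ rival}}\frac{B\,\Delta(b,a)\,\1\{\Delta(b,a)>\rho_k\}}{(1+y_k(b,a)+J(b))^4}\le\frac{B\rho_k\,c_k(b)}{1+J(b)}\le\rho_k.
\]
Guesses with regret at most $\rho_k$ contribute at most $\rho_k$, and so does the event $\Omega_n^{\mathrm c}$.

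\paragraph{Conclusion.}
We have shown that $R(\tilde f_n;\P)\le3\rho_k<r_n$ whenever the seed of $n$ is good. By \eqref{eq:seeds} and \eqref{eq:goodmeasure},
\[
F_{2^k}(\tilde f,r;\P)\ge(1-1/k)\,2^{-h_k/10}-2^{-k/3}.
\]
Since $h_k\le h_0+k$, the right-hand side equals $(1-o(1))2^{-h_k/10}$. Since $h_k\ge1$, it is at least $2^{-h_k}=\eta_{2^k}$ for all large $k\in\mathcal K$. \qed

\subsection{Proof of Corollary \ref{coro}}

(i) The condition is necessary by the last assertion of Theorem \ref{thm:upper}. If it holds, choose integers $n_j$ with $n_{j+1}\ge2n_j$ and $n_jr_{n_j}^2\le2^{-j}$. Put $r'_n=r_{n_j}$, where $j$ is the least index with $n<2n_j$. Then $r'$ is a square summable rate. Apply Theorem \ref{thm:lower}(a) to $r'$ and $\eta\equiv1/2$. For every large $j$, it gives some $n\in[n_j,2n_j)$ with $R(\psi_n;\P)\ge r'_n=r_{n_j}\ge r_n$.

(ii) Suppose that $\{n:R(\hat f_n;\P)\ge r_n\}$ has density one for some $\P\in\cP$. This set contains at least half of $I_k$ for all large $k$. Theorem \ref{thm:upper} then gives $\sum_k2^kr_{2^{k+1}}^2<\infty$, that is, $\sum r_n^2<\infty$.

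Conversely, let $r$ be square summable. Choose positive integers $k_1<k_2<\cdots$ with $\sum_{n\ge2^{k_j}}r_n^2\le2^{-j}$, and put
\[
\phi(t)=1+\sum_{j\geq1}\min\{1,(t-k_j)_+\},\qquad\eta_n=2^{-\phi(\log_2n)}.
\]
The function $\phi$ is non-decreasing, $1$-Lipschitz and unbounded. So $\eta$ is a tolerance that tends to $0$, and \eqref{eq:test} holds by the choice of the $k_j$. Theorem \ref{thm:lower}(a) gives a process with $F_N\to0$. For this process, the exceptional sample sizes have density zero.

(iii) Apply Theorems \ref{thm:lower}(a) and \ref{thm:converse} with $\eta_n=1/(2n)$. \qed

\subsection{Proof of Proposition \ref{prop:curve}}

Take a chain $\P_\theta$ of Section \ref{sec:prooflower}, built from $r$ and $\eta\equiv1/2$. The lower bound was proved there. For the upper bound, we have $\mu(b,a)=\pi(b)Q_\theta(b,a)$ and $\mu^*(b)\ge\frac25\mu(b)$. All guesses other than $\pm1$ are remote. We apply Lemma \ref{lem:errors} together with $\min\{1,x^2\}\le\min\{1,x\}$.

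Remote guesses contribute $\mathcal O(1/n)=\mathcal O(r_n)$ to the expected regret, uniformly in $b$. The contexts $-1$, $0$ and $1$ have no rival. A context of level $k$ has exactly one, with regret $\Delta=\frac45\pi_k\epsilon_k$. By \eqref{eq:parameters}, $\Delta=\mathcal O(r_{2^k})$ and $\mu^*(b)/\Delta^2=\mathcal O(2^k)$. Its contribution is therefore $\mathcal O(r_{2^k}\min\{1,2^k/n\})$, uniformly in $k$. Finally, $r_{2^k}\min\{1,2^k/n\}\le r_n$, because $r_n$ is non-increasing and $nr_n$ is non-decreasing. \qed

\appendix

\section{A moment inequality for word counts}\label{app}

The deviation bound used in \cite{CGT} is the same for all words, so it cannot be summed over infinitely many contexts. We need bounds that scale with the probability of the word. We obtain them from the coupling of Bressaud, Fern\'andez and Galves \cite{BFG}, also used in \cite{CGT23}, and from a telescoping argument that is standard for dependent sums; see \cite{Rio}.

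\begin{thm}\label{thm:moments}
Let $\P\in\cP$, $w\in\A^S$, $\mu=\mu(w)$ and $\tau=L/\Gamma(\P)$. Put $\xi_t=\1\{X_{S+t-1}=w\}-\mu$ and $U_m=\xi_1+\dots+\xi_m$. For all $m\ge1$,
\[
\E U_m^2\le4\tau m\mu,\qquad\E U_m^4\le320\,(\tau^2m^2\mu^2+\tau^3m\mu).
\]
\end{thm}

\begin{proof}
Write $\Gamma=\Gamma(\P)$. Let $(W_i)_{i\ge0}$ be the Markov chain started at $0$ that moves from $j$ to $0$ with probability $\Var_j(p)$, and to $j+1$ otherwise. Let $e_i$ be the probability that $W_i=0$. Each visit to $0$ is the last one with probability $\Gamma$, so $\sum_{i\ge1}e_i=(1-\Gamma)/\Gamma$.

Run the process from two arbitrary pasts, using a maximal coupling at each step. After $j$ consecutive agreements, the next symbols differ with probability at most $\Var_j(p)$. Since $\Var_j(p)$ is non-increasing in $j$, we can construct $W$ on the same space so that the run of agreements ending at step $i$ has length at least $W_i$. The two copies then differ at step $i$ with probability at most $e_i$.

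Let $\mathcal F_t=\sigma(X_j:j\le t+L-1)$, so that $\xi_t$ is $\mathcal F_t$-measurable. Averaging over one of the two pasts gives $|\E(\xi_{t+j}\mid\mathcal F_t)|\le\sum_{i\in S}e_{i+j-L}$ for $j\ge L$. For $j<L$ we use $|\xi_{t+j}|\le1$. Hence, almost surely,
\[
\sum_{j\ge1}\big|\E(\xi_{t+j}\mid\mathcal F_t)\big|\le L-1+K\,\frac{1-\Gamma}\Gamma\le\tau-1.
\]
Put $U_0=0$, and let $\varphi$ be a function with $\varphi(0)=0$. Write $\varphi(U_{t-1})$ as the sum of the increments $\varphi(U_i)-\varphi(U_{i-1})$ over $i<t$, and condition on $\mathcal F_i$. This gives
\begin{equation}\label{eq:telescope}
\sum_{t=1}^m\E\big[\xi_t\,\varphi(U_{t-1})\big]\le(\tau-1)\sum_{i=1}^m\E\big|\varphi(U_i)-\varphi(U_{i-1})\big|.
\end{equation}
We also have $|\xi_t|\le\xi_t+2\mu$, $\E|\xi_t|\le2\mu$ and $\E\xi_t^2\le\mu$.

With $\varphi(x)=x$, inequality \eqref{eq:telescope} yields
\[
\E U_m^2=\sum_t\E\xi_t^2+2\sum_t\E[\xi_tU_{t-1}]\le m\mu+4(\tau-1)m\mu\le4\tau m\mu.
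\]
Next let $\Sigma=\sum_{t=1}^m\E[|\xi_t|U_{t-1}^2]$. Using $\varphi(x)=x^2$ and then $2\tau|x|\le x^2/2+2\tau^2$,
\begin{align*}
\Sigma&\le2\mu\sum_t\E U_{t-1}^2+\tau\sum_t\E\big[|\xi_t|(2|U_{t-1}|+1)\big]\\
&\le8\tau m^2\mu^2+\Sigma/2+6\tau^2m\mu.
\end{align*}
Thus $\Sigma\le16\tau m^2\mu^2+12\tau^2m\mu$. Finally, since $|\xi_t|\le1$,
\begin{align*}
U_t^4-U_{t-1}^4&\le4\xi_tU_{t-1}^3+8|\xi_t|(U_{t-1}^2+1),\\
|U_t^3-U_{t-1}^3|&\le5|\xi_t|(U_{t-1}^2+1).
\end{align*}
Summing over $t$ and applying \eqref{eq:telescope} with $\varphi(x)=x^3$, we conclude that
\[
\E U_m^4\le\big(20(\tau-1)+8\big)(\Sigma+2m\mu)\le320\,(\tau^2m^2\mu^2+\tau^3m\mu).\qedhere
\]
\end{proof}

\end{document}
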